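\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Pr}{\mathrm{Pr}}

\title{Worst-case Evidence for the Null in\\ Two-sample P\'olya Tree Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the P\'olya tree Bayes factor $BF$ of Holmes, Caron, Griffin and Stephens for the hypothesis that two samples have a common distribution. Those authors proved consistency for a tree truncated at a fixed level. We treat the untruncated tree under the null, with the partition fixed in advance. For two samples of size $n$ and Beta parameters $cm^\rho$ at level $m$, $\rho>1$, we show that $\log BF\ge(C_\rho-o(1))\sqrt{n\log n}$ with probability tending to one, uniformly over all common distributions. The constant is explicit, does not depend on $c$, and is attained. The usual choice $\rho=2$ gives $C_2=0.566\ldots$, and no nondecreasing sequence of level parameters with summable reciprocals can guarantee a constant above $0.6005\ldots$ for all large $n$. We also find how unequal the samples may be. For $\rho=2$ and sample sizes of bounded ratio, uniform consistency under the null holds when $|n_1-n_2|$ is below a small multiple of $n^{11/12}(\log n)^{1/12}$ and fails above a large multiple.
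\end{abstract}

\section{Introduction}

One reason to compare two samples by a Bayes factor is that it can report evidence that they agree. Let $\mathbf y^{(1)}$ and $\mathbf y^{(2)}$ be independent samples of sizes $n_1,n_2$ from unknown distributions $F^{(1)},F^{(2)}$, and consider
\[
H_0:F^{(1)}=F^{(2)}\quad\text{against}\quad H_1:F^{(1)}\ne F^{(2)}.
\]
Holmes et al.\ (2015) place the same P\'olya tree prior on the common distribution under $H_0$ and, independently, on each distribution under $H_1$. Their Bayes factor $BF$ in favour of $H_0$ has a closed form even though the tree is infinite. Their consistency theorems, however, concern a tree cut at a fixed level, for which the log evidence for a true null is of order $\log n$. For the infinite tree they give simulations and leave consistency unproved.

The construction has since been adapted to several samples and censoring (Chen and Hanson, 2014), to independence testing (Filippi and Holmes, 2017) and to conditional two-sample testing (Boeken and Mooij, 2021). Ma and Wong (2011) and Soriano and Ma (2014) couple the two trees under the alternative. The null is a delicate case for the theory, because both models can approximate the truth and Kullback--Leibler support arguments do not separate them. Beraha et al.\ (2021) discuss this obstacle for a related Dirichlet process model. We know of no published proof of null consistency for the untruncated test with its recommended parameters $cm^2$.

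In this article we determine how much evidence the untruncated test guarantees for a true null when its partition is fixed in advance. With $n_1=n_2=n$ and parameters $cm^\rho$, $\rho>1$, the test is consistent uniformly over all null distributions, including discrete, singular and heavy-tailed ones. The worst-case value of $\log BF$ is asymptotic to $C_\rho\sqrt{n\log n}$, and we compute $C_\rho$. Three constructions show the limits of this guarantee. A single continuous distribution comes within an arbitrarily slowly growing factor of the rate along a subsequence. Uniform consistency is lost at a degree of imbalance that we identify up to constants, and at which $n_1/n_2$ still tends to one. Finally, among nondecreasing level parameters with summable reciprocals, $cm^2$ already gives the best possible order and more than $94\%$ of the best possible constant.

Section 2 recalls the prior and the Bayes factor. Section 3 gives the lower bound and the least favourable distributions. Section 4 treats unequal sample sizes and Section 5 the choice of prior parameters. Section 6 discusses related work and Section 7 concludes. Proofs are collected in the Appendix.

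\section{P\'olya tree priors and the Bayes factor}

Fix a continuous, strictly increasing distribution function $G$ on $\mathbb R$. Its dyadic quantiles define intervals $B_j$, indexed by binary words $j$, with $B_\emptyset=\mathbb R$, $B_j=B_{j0}\cup B_{j1}$ and $G(B_j)=2^{-|j|}$. We call $B_j$ a \emph{cell of depth} $|j|$, and its division into $B_{j0}$ and $B_{j1}$ the \emph{junction} $j$, of \emph{level} $m(j)=|j|+1$. Under the P\'olya tree prior (Ferguson, 1974; Lavine, 1992), the conditional probabilities of $B_{j0}$ given $B_j$ are independent $\mathrm{Beta}(\alpha_{m(j)},\alpha_{m(j)})$ variables. We assume throughout that
\begin{equation}\label{adm}
0<\alpha_1\le\alpha_2\le\cdots,\qquad \sum_m1/\alpha_m<\infty .
\end{equation}
The second condition is the standard one under which the random distribution has a density (Kraft, 1964).

Let $n_j^{(1)},n_j^{(2)}$ count the observations of the two samples in $B_j$. Put
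\begin{equation}\label{H}
H_\alpha(k_1,k_2)=\log\frac{\Gamma(\alpha+k_1+k_2)\Gamma(\alpha)}{\Gamma(\alpha+k_1)\Gamma(\alpha+k_2)}
=\sum_{0\le i<k_1}\log\Big(1+\frac{k_2}{\alpha+i}\Big)
\end{equation}
and $H_\alpha[j]=H_\alpha(n_j^{(1)},n_j^{(2)})$. The ratio of marginal likelihoods derived by Holmes et al.\ (2015) is
\begin{equation}\label{BF}
BF=\prod_jb_j,\qquad
\log b_j=H_\alpha[j0]+H_\alpha[j1]-H_{2\alpha}[j],\quad \alpha=\alpha_{m(j)} ,
\end{equation}
with the product over all junctions. Since $0\le H_\alpha(k_1,k_2)\le k_1k_2/\alpha$, we have $\sum_j|\log b_j|\le2n_1n_2\sum_m1/\alpha_m$. Thus $BF$ is positive and finite for all data, even with ties.

We write $\Pr_F$ for probability when $F^{(1)}=F^{(2)}=F$, and
\[
n=\frac{n_1+n_2}2,\qquad \eta=\frac{n_1-n_2}{n_1+n_2},\qquad s(n)=\sqrt{n\log n}.
\]
Logarithms are natural unless a base is shown.

\section{Evidence for a true null}

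\subsection{Consistency}

For $\rho>1$ define
\[
C_\rho=\frac{\sqrt{\rho\,\Psi_*}}{\rho+1},\qquad
\Psi_*=\min_{x>0}\Psi(x),\qquad
\Psi(x)=\sum_{i\in\mathbb Z}\frac{2^ix}{(1+2^ix)^2}.
\]
The function $\Psi$ is nearly constant, and $1-5\times10^{-11}<\Psi_*\log2<1$. In particular $C_2=0.566\ldots$. The relevant scale for the imbalance $\eta$ is
\[
\eta_n^*=(\log n/n)^{1/(4\rho+4)} .
\]

\begin{theorem}\label{main}
Let $\alpha_m=cm^\rho$ with $c>0$ and $\rho>1$. Let $n\to\infty$ with $n_1=n_2$, or more generally with $\eta=o(\eta_n^*)$.
\begin{enumerate}
\item[(i)] For every $\eps>0$,
\[
\inf_F\Pr_F\big\{\log BF\ge(C_\rho-\eps)\sqrt{n\log n}\big\}\to1,
\]
where the infimum is over all probability distributions on $\mathbb R$.
\item[(ii)] There are distributions $F_n$, each with a step function density with respect to $G$, under which $\log BF/\sqrt{n\log n}\to C_\rho$ in probability.
\end{enumerate}
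\end{theorem}
\noindent\textbf{Proof.} Given in the Appendix. \hfill$\square$
\medskip

The condition on $\eta$ allows for allocation by a fair coin, which gives $\eta$ of order $n^{-1/2}$. The distributions in (ii) change with $n$. The next result shows that fixing the distribution does not lead to a faster general rate.

\begin{theorem}\label{fixed}
Let $\alpha_m=cm^\rho$ with $c>0$ and $\rho>1$, and let $n_1=n_2=n$. For every sequence $\omega_n\to\infty$ there is a continuous distribution $F$ such that
\[
\limsup_{n\to\infty}\Pr_F\big\{\log BF\le\omega_n\sqrt{n\log n}\big\}=1 .
\]
\end{theorem}
\noindent\textbf{Proof.} Given in the Appendix. \hfill$\square$

\subsection{Least favourable distributions}

We explain informally where the rate comes from. A junction that holds few observations compared with $\alpha_m$, and at which $F$ splits evenly, gives evidence against a true null on average. Such junctions are numerous, so the argument for the truncated test cannot be applied term by term. With equal sample sizes, however, the pooled sample in a child cell is about as large as one sample in its parent. The leading positive and negative terms then cancel between adjacent levels.

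Two nonnegative quantities remain. The first is a contribution from each junction at which $F$ splits unevenly. To carry most of its mass down a single branch to depth $L$, a distribution can lose only about $1/L$ of it per level. This produces evidence of about $\alpha_m\log L$ at level $m$. The second arises where the counts finally fall to the size of $\alpha_m$, because the growth of $\alpha_m$ makes the cancellation inexact. If this happens near level $L$, the two quantities add up to about
\[
\frac{cL^{\rho+1}}{\rho+1}\log L+\frac{\rho\,\Psi_*\,n}{2cL^{\rho+1}} .
\]
The minimum over $L$ is asymptotic to $C_\rho\sqrt{n\log n}$ for every $c$. It occurs at $L$ of order $(n/\log n)^{1/(2\rho+2)}$. Our least favourable distributions accordingly put nearly all their mass on an interval of very small $G$-probability, and a little on the cells that branch off on the way to it. The main work in the proof is to show that no other arrangement of mass gives less evidence.

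\section{Unequal sample sizes}

Holmes et al.\ (2015) assume only that $n_1/(n_1+n_2)$ has a limit in $(0,1)$. For a guarantee that is uniform in $F$, even a limit of $1/2$ is not enough.

\begin{theorem}\label{imb}
Let $\alpha_m=cm^\rho$ with $c>0$ and $\rho>1$, and let $0<\eta_0<1$. There is a constant $M=M(c,\rho,\eta_0)$ for which the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $|\eta|\le\eta_n^*/M$, then $\inf_F\Pr_F\{\log BF\ge\frac12C_\rho\sqrt{n\log n}\}\to1$.
\item[(ii)] If $M\eta_n^*\le|\eta|\le\eta_0$, there are distributions $F_n$, with step function densities with respect to $G$, such that $\Pr_{F_n}\{\log BF\le-\sqrt{n\log n}\}\to1$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Given in the Appendix. \hfill$\square$
\medskip

For $\rho=2$ the boundary is at $|n_1-n_2|$ of order $n^{11/12}(\log n)^{1/12}$. Beyond it, the cancellation between levels leaves a dominant term that is periodic in the logarithm of the density of $F$ and takes both signs. The amplitude of this term is very small. Part (ii) therefore limits the asymptotic theory, and we do not claim that the effect is visible at ordinary sample sizes.

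\section{Sensitivity to the parameters $\alpha_m$}

By Theorem \ref{main}, changing $c$ does not affect the guarantee to first order, and changing $\rho$ affects only its constant. One might hope to do better with parameters that grow exponentially or irregularly. This is not possible.

\begin{theorem}\label{opt}
Let $(\alpha_m)$ be any sequence satisfying \eqref{adm}, and let $n_1=n_2=n$. For every $\kappa>\kappa_*:=1/(2\sqrt{\log2})=0.6005\ldots$,
\[
\liminf_{n\to\infty}\ \inf_F\Pr_F\big\{\log BF\ge\kappa\sqrt{n\log n}\big\}=0 .
\]
\end{theorem}
\noindent\textbf{Proof.} Given in the Appendix. \hfill$\square$
\medskip

As $\rho\downarrow1$, $C_\rho$ increases to $\sqrt{\Psi_*}/2$. Hence the supremum of the constants that a sequence satisfying \eqref{adm} can guarantee lies between $(1-3\times10^{-11})\kappa_*$ and $\kappa_*$. For the customary choice $cm^2$ we have $C_2/\kappa_*=0.942\ldots$.

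\section{Discussion and related work}

The closest earlier result is Theorem 3.1 of Holmes et al.\ (2015), which gives null consistency for a fixed $F$ and a fixed truncation level. The null consistency theorem of Soriano and Ma (2014) likewise uses a prior that allows no differences below a fixed level. Merchant et al.\ (2020) propose cross-validation Bayes factors based on kernel estimates. They argue that, for a fixed density under smoothness and tail conditions, the log evidence for a true null grows like a power of $n$, in contrast with the logarithmic growth usual for nested models. Theorem \ref{main} shows that, in balanced designs, the ordinary P\'olya tree Bayes factor has polynomially growing log evidence with no condition on $F$. In parametric problems, the rate of evidence for a true null was used as a criterion for choosing priors by Johnson and Rossell (2010).

This evidence does not come from a test that always favours $H_0$. If $n_1=n_2$ and $F^{(1)}\ne F^{(2)}$ have finite Kullback--Leibler divergences $K_1,K_2$ from $G$, a standard argument gives $BF\to0$ in probability. Under \eqref{adm} both distributions lie in the Kullback--Leibler support of the prior (Ghosal and van der Vaart, 2017, Theorem 7.1). The two log marginal densities relative to $G$ are therefore at least $nK_i-o_P(n)$. The shuffled pooled sample is a sample from $\bar F=(F^{(1)}+F^{(2)})/2$ conditioned on an event of probability at least $1/(2n+1)$. By Markov's inequality its log marginal density is at most $2n\bar K+o_P(n)$, where $\bar K$ is the divergence of $\bar F$ from $G$. Strict convexity gives $2\bar K<K_1+K_2$.

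Several tools in the proofs are borrowed. Poissonization, and the use of Mellin transforms to detect small periodic terms in sums over binary trees, are standard in the analysis of digital trees; see Flajolet et al.\ (1995). Variances are controlled by the Poincar\'e inequality for Poisson processes (Wu, 2000; Last and Penrose, 2017). The last step in the proof of Theorem \ref{opt} is a discrete Riccati argument, of the kind that produces the constant $1/4$ in Kneser's oscillation criterion.

\section{Conclusions}

For nearly equal sample sizes and parameters $cm^\rho$, $\rho>1$, truncation is not needed for consistency under the null. The exact worst-case log evidence is $C_\rho\sqrt{n\log n}$ to first order, and no sequence satisfying \eqref{adm} does much better than $cm^2$.

Our results are asymptotic, and they assume that the partition and the $\alpha_m$ are chosen before the data are seen. They do not cover standardization by sample quantiles, empirical Bayes estimation of $c$, or the conditional procedure of Holmes et al.\ (2015).

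\section*{Appendix: Proofs}

Throughout, $|\eta|\le\eta_0<1$ and $n$ is large. Constants $C$ and terms $O(\cdot)$ may depend on $\eta_0$ and $(\alpha_m)$, and on further parameters shown as subscripts, but not on $F$. Terms $o(\cdot)$ are taken with auxiliary parameters such as $\eps$ held fixed.

Define
\[
w(x)=\frac{x^2}{(1+x)^2},\qquad \psi(x)=\frac{x}{(1+x)^2},\qquad
D(x)=\frac12\Big\{\log(1+x)-\frac x{1+x}\Big\}.
\]
Then $2xD'(x)=w(x)$ and $D''(x)=(1-x)/\{2(1+x)^3\}$. Also $w(x)/4\le D(x)\le x^2/4$ and $\psi(x)\le\min(x,1/x)$. The Beta integral and an integration by parts give, for real $\chi$,
\begin{equation}\label{mellin}
\int_0^\infty\psi(x)x^{-1-\ii\chi}dx=\frac{\pi\chi}{\sinh\pi\chi},\qquad
\int_0^\infty D(x)x^{-2-\ii\chi}dx=\frac1{2(1+\ii\chi)}\,\frac{\pi\chi}{\sinh\pi\chi},
\end{equation}
with values $1$ and $1/2$ at $\chi=0$. If $|\phi|\le C\psi$, the $p$th Fourier coefficient of the periodic function $u\mapsto\sum_{i\in\mathbb Z}\phi(2^{u+i})$ is
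\begin{equation}\label{fourier}
\frac1{\log2}\int_0^\infty\phi(x)x^{-1-\ii\chi_p}dx,\qquad \chi_p=\frac{2\pi p}{\log2}.
\end{equation}
The stated bounds on $\Psi_*$ follow, since $0<\sum_{p\ne0}\pi\chi_p/\sinh\pi\chi_p<5\times10^{-11}$.

\subsection*{Reduction to Poisson sample sizes}

In the \emph{Poisson model} with real parameter $n$, the two samples are independent Poisson processes with intensities $(1+\eta)nF$ and $(1-\eta)nF$. We write $Z$ for $\log BF$ in this model.

\begin{lemma}\label{depo}
Let $h=n^{1/2}(\log n)^{1/4}$ and $h\le|n'-n|\le2h$. Let $Z'$ be the log Bayes factor in the Poisson model with parameter $n'$ and the same $\eta$ and $F$. There is a coupling under which, with probability tending to one uniformly in $F$,
\[
\log BF\ge Z'-Ch\ \text{ if }n'<n,\qquad \log BF\le Z'+Ch\ \text{ if }n'>n .
\]
\end{lemma}

\begin{proof}
Regrouping \eqref{BF} gives
\[
\log BF=U-H_{2\alpha_1}(n_1,n_2),\qquad
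U=\sum_{j\ne\emptyset}\big(H_{\alpha_{m(j)-1}}[j]-H_{2\alpha_{m(j)}}[j]\big).
\]
Let $k_{1m},k_{2m}$ be the counts in the cell of depth $m-1$ containing a point $y$. By \eqref{H}, adding $y$ to the first sample changes $U$ by
\begin{equation}\label{incr}
\sum_{m\ge2}\int_{\alpha_{m-1}}^{2\alpha_m}\frac{k_{2m}\,da}{(a+k_{1m})(a+k_{1m}+k_{2m})}\ \ge0 .
\end{equation}
The second sample is symmetric, so adding data never decreases $U$. Take all samples as initial segments of two independent i.i.d.\ sequences. With probability tending to one, the Poisson sizes are within $Ch$ of $n_1,n_2$, and are both smaller if $n'<n$ and both larger if $n'>n$. In this range each added observation changes $H_{2\alpha_1}$ by at most $C$.
\end{proof}

Since $h=o(s(n))$, it suffices to prove the bounds in Theorems \ref{main} and \ref{imb} for $Z$. We work in the Poisson model from now on. Put
\[
\lambda_j=nF(B_j),\qquad x_j=\frac{\lambda_j}{2\alpha_{m(j)}},\qquad
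\delta_j=\frac{|\lambda_{j0}-\lambda_{j1}|}{\lambda_j},
\]
with $\delta_j=0$ if $\lambda_j=0$. We call $\lambda_j$ the intensity of $B_j$. Let
\[
\ell_j=-\log\{1-\delta_j^2w(x_j)\},\qquad \bar\ell_j=-\log\{1-\delta_j^2w(2x_j)\},
\]
so that $\delta_j^2w(x_j)\le\ell_j\le\bar\ell_j\le\min\{4x_j^2,\log(1+2x_j)\}$. With $D_\eta(x)=D((1+\eta)x)+D((1-\eta)x)-2D(x)$, define
\[
S=\sum_j\alpha_{m(j)}\ell_j,\qquad \bar S=\sum_j\alpha_{m(j)}\bar\ell_j,\qquad
V=\sum_j\frac{w(x_j)}{m(j)},\qquad Q=\sum_jD_\eta(x_j).
\]
These sums, and those rearranged below, converge absolutely because $\sum_j\alpha_{m(j)}x_j^2\le n^2\sum_m1/\alpha_m$. From $D_\eta(x)=x^2\int_{-|\eta|}^{|\eta|}(|\eta|-|u|)D''((1+u)x)\,du$ we see that $\phi_\eta(x)=D_\eta(x)/x$ satisfies
\begin{equation}\label{Deta}
|\phi_\eta(x)|+|x\phi_\eta'(x)|\le C\eta^2\psi(x).
\end{equation}

For a point $y$, we write $\lambda_m,x_m,\delta_m$ for the values at the junction of level $m$ on its path. Then
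\begin{equation}\label{step}
x_{m+1}=p_m\frac{1\pm\delta_m}2\,x_m,\qquad p_m=\frac{\alpha_m}{\alpha_{m+1}}\le1 .
\end{equation}
Since $w(x)=x\psi(x)$, any nonnegative junction weights $\varphi$ satisfy
\begin{equation}\label{path}
\sum_j\varphi_jw(x_j)=\frac n2\int\sum_m\frac{\varphi_m\psi(x_m)}{\alpha_m}\,dF(y).
\end{equation}
Let $T(y)=\sum_{m:\delta_m>1/2}\psi(x_m)$. At each of the other levels $x_{m+1}\le\frac34x_m$. This and \eqref{path} give
\begin{equation}\label{T}
\sum_m\psi(x_m)\le8+T(y),\qquad n\int T\,dF\le8S .
\end{equation}

Call a junction \emph{heavy} if $x_j\ge1$. Ancestors of a heavy junction are heavy. Let $\tau(y)$ be the level of the last heavy junction on the path of $y$. If $j$ is heavy, then $2\alpha_1/n\le F(B_j)\le\prod_i(1+\delta_i)/2$, with the product over its proper ancestors $i$. Hence
\begin{equation}\label{spine}
\sum_i(1-\delta_i)\le3\log n .
\end{equation}
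In particular, all but $6\log n$ of these ancestors have $\delta_i>1/2$, and so $\ell_i\ge1/16$.

\subsection*{Variance and mean}

For $X$ Poisson with mean $\lambda$, $a\ge\alpha_1$ and a positive integer $p$, we have
\begin{equation}\label{mom}
\E(a+X)^{-p}\le C_p(a+\lambda)^{-p},\qquad \E(X-\lambda)^{2p}\le C_p(a+\lambda)^p .
\end{equation}
The first bound follows from $\Pr(X\le\lambda/2)\le e^{-\lambda/8}$. The second holds because the central moment is a polynomial of degree $p$ in $\lambda$.

\begin{lemma}\label{var}
Under \eqref{adm}, $\Var Z\le Cn(1+\int T^2dF)$. If $\alpha_m=cm^\rho$ with $\rho>1$, then $\Var Z\le C(n+S\log n+S^{3/2})$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality states that a square integrable functional of a Poisson process with intensity measure $\Lambda$ has variance at most $\int\E(\Delta_y^2)\,\Lambda(dy)$, where $\Delta_y$ is the change caused by adding the point $y$ (Last and Penrose, 2017, Theorem 18.7). We apply it on two copies of $\mathbb R$. Square integrability follows from the bound after \eqref{BF}.

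The increment of $H_{2\alpha_1}[\emptyset]$ is bounded in $L^2$ by \eqref{mom}. By Minkowski's inequality, \eqref{mom} and the independence of the samples, the $L^2$ norm of \eqref{incr} is at most
\[
C\sum_{m\ge2}(1+\lambda_m)\Big\{\frac1{\alpha_{m-1}+\lambda_m}-\frac1{2\alpha_m+\lambda_m}\Big\}
\le C+C\sum_{m\ge2}\Big\{\frac{2x_{m-1}}{1+2x_{m-1}}-\frac{x_m}{1+x_m}\Big\}.
\]
Here we used \eqref{adm} and $\lambda_m\le\lambda_{m-1}$. Since $2x/(1+2x)-x/(1+x)\le\psi(x)$, the right side is at most $C(1+T(y))$ by \eqref{T}. This proves the first claim.

If $\alpha_m=cm^\rho$, then $x_m\le((\tau+1)/m)^\rho$ for $m>\tau$, so $T\le C\tau$. By the remark after \eqref{spine}, $S\ge\frac1{16}\sum_{m<\tau-6\log n}\alpha_m$. Hence $\tau\le C(\log n+S^{1/2})$ for every $y$. Combine this with the second bound in \eqref{T}.
\end{proof}

Let $f_\alpha(\lambda)=\E\sum_{0\le i<X}\log(1+i/\alpha)$, where $X$ is Poisson with mean $\lambda$, and put
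\[
d_m(\lambda)=f_{2\alpha_m}(\lambda)-2f_{\alpha_m}(\lambda/2).
\]

\begin{lemma}\label{one}
Assume \eqref{adm} and let $m=m(j)$. Then $\E\log b_j=J_j+g_j$, where
\[
\{(1-\eta^2)\alpha_m-C\}\ell_j\le J_j\le(\alpha_m+C)\bar\ell_j
\]
and $g_j=d_m((1+\eta)\lambda_j)+d_m((1-\eta)\lambda_j)-d_m(2\lambda_j)$. Moreover, for $\lambda\ge0$ and $x=\lambda/(2\alpha_m)$,
\begin{equation}\label{dD}
|d_m(\lambda)-D(x)|\le Cw(x)/\alpha_m\le4CD(x)/\alpha_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha\ge\alpha_1$, $Y=\alpha+X$, $z=\alpha+\lambda$ and $\xi=Y-z$. Differentiating the Poisson expectation gives $f_\alpha'(\lambda)=\E\log(Y/\alpha)$ and $f_\alpha''(\lambda)=\E\log(1+1/Y)$. Now $\log(1+1/Y)=Y^{-1}-\frac12Y^{-2}+O(Y^{-3})$, and
\[
\frac1Y=\frac1z-\frac\xi{z^2}+\frac{\xi^2}{z^3}-\frac{\xi^3}{z^4}+\frac{\xi^4}{z^4Y},\qquad
\frac1{Y^2}=\frac1{z^2}-\frac{2\xi}{z^3}+\frac{\xi^2(2Y+z)}{z^3Y^2}.
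\]
Using $\E\xi^2=\E\xi^3=\lambda$, \eqref{mom} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{f2}
f_\alpha''(\lambda)=\frac1{\alpha+\lambda}+\frac{\lambda-\alpha}{2(\alpha+\lambda)^3}+O\big((\alpha+\lambda)^{-3}\big).
\end{equation}
Jensen's inequality gives $-\log\E(z/Y)\le\E\log(Y/z)\le0$. So $f'_\alpha(\lambda)-\log(1+\lambda/\alpha)\to0$ as $\lambda\to\infty$.

Take $\alpha=\alpha_m$ and $e(\lambda)=d_m(\lambda)-D(\lambda/(2\alpha))$. By \eqref{f2}, $e''(\lambda)=O((\alpha+\lambda)^{-3})$. Also $e(0)=e'(0)=e'(\infty)=0$. Therefore $|e'(\lambda)|\le C\min\{\lambda\alpha^{-3},(\alpha+\lambda)^{-2}\}$, and integration gives \eqref{dD}.

The mean of $H_\alpha$ in a cell of intensity $\lambda$ is $q_\alpha(\lambda)=f_\alpha(2\lambda)-f_\alpha((1+\eta)\lambda)-f_\alpha((1-\eta)\lambda)$. Thus $\E\log b_j=J_j+g_j$ with $g_j=2q_\alpha(\lambda_j/2)-q_{2\alpha}(\lambda_j)$, which is the stated expression, and
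\[
J_j=q_\alpha(\alpha x_j(1+\delta_j))+q_\alpha(\alpha x_j(1-\delta_j))-2q_\alpha(\alpha x_j).
\]
By \eqref{f2},
\[
q_\alpha''(\lambda)=\frac{(1-\eta^2)\alpha}{\alpha+2\lambda}\cdot\frac{2(\alpha+\lambda)}{(\alpha+\lambda)^2-\eta^2\lambda^2}+O\big((\alpha+\lambda)^{-2}\big).
\]
This lies between $\{(1-\eta^2)\alpha-C\}(\alpha+\lambda)^{-2}$ and $(\alpha+C)(\alpha/2+\lambda)^{-2}$. At the three points defining $J_j$, the second differences of $-\log(\alpha+\lambda)$ and $-\log(\alpha/2+\lambda)$ are $\ell_j$ and $\bar\ell_j$. The bounds on $J_j$ follow.
\end{proof}

The next lemma carries out the cancellation between levels.

\begin{lemma}\label{mean}
If $\alpha_m=cm^\rho$ with $\rho>1$, then for every $\eps>0$,
\[
(1-\eta^2-\eps)S+(\rho-\eps)V-C_\eps\log n\ \le\ \E Z-Q\ \le\ (1+\eps)\bar S+(\rho+\eps)V+C_\eps\log n .
\]
\end{lemma}

\begin{proof}
By \eqref{dD}, $g_j=2D(x_j)-D(2x_j)+D_\eta(x_j)+O(w(x_j)/\alpha_{m(j)})$. Moving each term $D(2x_j)$ to the parent of $j$ gives
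\[
\sum_j\{2D(x_j)-D(2x_j)\}=-D(2x_\emptyset)+\sum_j\{2D(x_j)-D(2x_{j0})-D(2x_{j1})\}.
\]
With $m=m(j)$, the numbers $2x_{j0},2x_{j1}$ are $p_mx_j(1\pm\delta_j)$. Since $|D''(x)|\le\frac12(1+x)^{-2}$, the last summand differs by at most $\ell_j/2$ from
\[
2D(x_j)-2D(p_mx_j)=\int_{p_m}^1w(ux_j)\frac{du}u=\Big\{\frac\rho m+O(m^{-2})\Big\}w(x_j).
\]
The final equality uses $u^2w(x)\le w(ux)\le w(x)$ for $u\le1$. Add the bounds on $J_j$. Since $\alpha_m/m\to\infty$, the errors beyond some level $m_\eps$ are absorbed by the terms in $\eps$. There are boundedly many junctions up to that level, and all their terms are $O_\eps(\log n)$, as is $D(2x_\emptyset)$.
\end{proof}

\subsection*{A variational inequality}

\begin{lemma}\label{vari}
If $\alpha_m=cm^\rho$ with $\rho>1$, then $\inf_F(S+\rho V)\ge(C_\rho-o(1))s(n)$.
\end{lemma}

\begin{proof}
It suffices to consider a sequence of values of $n$ and distributions $F$ along which $S+\rho V\le C_\rho s(n)$. Fix a small $\eps>0$, and let $L$ be the largest integer with $F(\tau\ge L)\ge\eps$. We bound $V$ and $S$ from below in terms of $L$.

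\emph{Step 1: the bound on $V$.} The series for $\Psi$ converges uniformly on $[1,4]$. We can therefore choose an integer $R$ and $\gamma\in(0,1/4]$ with the following property: if $z_{-R},\dots,z_R$ are positive, $z_0\ge1>z_1$, and every ratio $z_{i+1}/z_i$ is within $\gamma$ of $1/2$, then $\sum_i\psi(z_i)\ge(1-\eps)\Psi_*$. Choose $m_0>R$ so large that $\tau\ge m_0$ and $|m-\tau|\le R$ imply $p_m\ge1-\gamma$ and $(1-\eps)m\alpha_m\le c\tau^{\rho+1}$. For such $m$, if $\delta_m\le\gamma$ then \eqref{step} puts $x_{m+1}/x_m$ within $\gamma$ of $1/2$.

Call $y$ \emph{regular} if $\tau\ge m_0$ and $\delta_m\le\gamma$ whenever $|m-\tau|\le R$. For regular $y$,
\begin{equation}\label{reg}
\sum_m\frac{\psi(x_m)}{m\alpha_m}\ge\frac{(1-\eps)^2\Psi_*}{c\tau^{\rho+1}} .
\end{equation}
We show that the other points have mass $o(1)$. First, $F(\tau<m_0)\le2^{m_0}\alpha_{m_0}/n$. Now suppose $\tau\ge m_0$ and $y$ is not regular. Take the largest $m\in[\tau-R,\tau]$ with $\delta_m>\gamma$ or, if there is none, the smallest such $m\in(\tau,\tau+R]$. In both cases $x_m\ge4^{-R}$ and $x_{m+1}\le4^R$. So $y$ lies in a cell of mass at most $2\cdot4^R\alpha_{m+1}/n$ whose parent junction contributes at least $\alpha_m\gamma^2w(4^{-R})$ to $S$. Each junction has two children and $\alpha_{m+1}\le2^\rho\alpha_m$, so these cells have total mass $O_\eps(S/n)=o(1)$.

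Since $F(\tau\le L)>1-\eps$, equations \eqref{path} and \eqref{reg} give
\begin{equation}\label{Vlow}
V\ge(1-4\eps)\frac{n\Psi_*}{2cL^{\rho+1}} .
\end{equation}
As $V=O(s(n))$, it follows that
\begin{equation}\label{Llow}
\log L\ge(1-o(1))\frac{\log n}{2\rho+2}.
\end{equation}

\emph{Step 2: the bound on $S$.} Let $L'=\lceil(1-\eps)L\rceil$. Let $\mathcal J$ be the set of junctions of level $L'$ that have a heavy descendant of level $L$, and choose a path from each to one such descendant. These paths are disjoint. By \eqref{spine} each contributes at least $\alpha_{L'}(L-L'-6\log n)/16$ to $S$. In view of \eqref{Llow}, $|\mathcal J|=O_\eps(s(n)/L^{\rho+1})$.

The cells of $\mathcal J$ have total mass at least $\eps$. Because $n/s(n)\to\infty$, some $j\in\mathcal J$ has
\[
x_j\ge\frac{\eps n}{2\alpha_{L'}|\mathcal J|}\ge L .
\]
Every proper ancestor $i$ of $j$ has $x_i\ge L$, so $1-w(x_i)\le2/L$. By \eqref{spine}, all but $L/\log n$ of them have $1-\delta_i\le3(\log n)^2/L$. For these, $1-\delta_i^2w(x_i)\le8(\log n)^2/L$, and hence $\ell_i\ge(1-o(1))\log L$. Summing over them and using \eqref{Llow},
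\begin{equation}\label{Slow}
S\ge(1-o(1))\frac{c(1-\eps)^{\rho+1}L^{\rho+1}\log n}{2(\rho+1)^2}.
\end{equation}
Both $L$ and $c$ cancel in the product of \eqref{Vlow} and \eqref{Slow}. Thus $S+\rho V\ge2\sqrt{\rho SV}\ge(1-C\eps)C_\rho s(n)$ for large $n$, and $\eps$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorems \ref{main}(i) and \ref{imb}(i)}

Put $L_*=(n/\log n)^{1/(2\rho+2)}=(\eta_n^*)^{-2}$, so that $L_*^{\rho+1}=n/s(n)=s(n)/\log n$. Split the junctions according to whether $m(j)\le L_*$. By \eqref{path}, \eqref{T} and Lemma \ref{vari},
\[
\sum_jw(x_j)\le L_*V+C(n+S)L_*^{-\rho}\le CL_*(S+\rho V).
\]
With \eqref{Deta} this gives
\begin{equation}\label{Q}
|Q|\le C(\eta/\eta_n^*)^2(S+\rho V).
\end{equation}
If $\eta=o(\eta_n^*)$, Lemmas \ref{mean} and \ref{vari} now give $\E Z\ge(1-o(1))(S+\rho V)$ uniformly in $F$. If $|\eta|\le\eta^*_n/M$ with $M$ large, they give $\E Z\ge\frac34(S+\rho V)$. By Lemmas \ref{var} and \ref{vari}, $\Var Z=o((S+\rho V)^2)$ uniformly in $F$. Chebyshev's inequality and Lemmas \ref{vari} and \ref{depo} complete the proof. \hfill$\square$

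\subsection*{A family of examples}

Write $A_L=\alpha_1+\dots+\alpha_L$. Take integers $L>k\ge1$, $1\le K\le2^k$ and $0\le L_0\le L$, and reals $\mu\ge\nu>0$. Divide $\mathbb R$ into \emph{blocks} of two kinds:
\begin{itemize}
\item the side blocks $B_{0^{l-1}1}$, of depths $l=1,\dots,L-k$;
\item the $2^k$ bottom blocks, which are the cells of depth $L$ in $B_{0^{L-k}}$.
\end{itemize}
Give intensity $\mu$ to each of the first $K$ bottom blocks, $\nu$ to every other block of depth greater than $L_0$, and zero to the rest. Spread the intensity within each block proportionally to $G$. This defines $nF$, and $F$ has a step function density.

At most $L+2^k$ junctions are not contained in a block. We call them \emph{upper} junctions. The only junctions with $\delta_j>0$ are proper ancestors of the $K$th bottom block, and there is one ancestor at each level $m\le L$. Each has $\bar\ell_j\le2\log n$. If $m>L_0$, both its children have intensity at least $\nu$, so $\bar\ell_j\le-\log(1-\delta_j)\le\log(n/\nu)$. Each ancestor has intensity at least $\mu$. Therefore
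\begin{equation}\label{fam}
\bar S\le2A_{L_0}\log n+(A_L-A_{L_0})\log(n/\nu),\qquad T\le2A_L/\mu .
\end{equation}

Suppose now that $\alpha_m=cm^\rho$. By \eqref{path} and the geometric decay of $x_m$ within a block, a block of depth $l$ and intensity $\lambda$ contributes at most
\begin{equation}\label{Vblock}
4\lambda/(cl^{\rho+1})
\end{equation}
to $V$. Suppose also that $L$ is of order $L_*$, $\mu$ is of order $n$, and $|\phi|+|x\phi'|\le C\psi$. The sum over the junctions in one bottom block of intensity $\mu$ is then
\begin{equation}\label{block}
\sum_jx_j\phi(x_j)=\frac\mu2\sum_{i\ge0}\frac1{\alpha_{L+1+i}}\phi\Big(\frac{2^{-i}\mu}{2\alpha_{L+1+i}}\Big)
=\frac\mu{2\alpha_L}\Big\{\sum_{i\in\mathbb Z}\phi\Big(\frac{2^{-i}\mu}{2\alpha_L}\Big)+o(1)\Big\},
\end{equation}
uniformly in $\phi$. Indeed, $\alpha_{L+1+i}/\alpha_L\to1$ uniformly for $0\le i\le2\log_2n$. The remaining terms are negligible because $\psi(x)\le\min(x,1/x)$ and $\mu/\alpha_L\to\infty$.

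\subsection*{Proof of Theorem \ref{main}(ii)}

Fix a small $\eps>0$ and define $u>0$ by $cu^{\rho+1}=(\rho+1)\sqrt{\rho\Psi_*}$. In the family above take
\[
L=\lceil uL_*\rceil,\qquad L_0=\lfloor\eps L\rfloor,\qquad \nu=\eps^{\rho+2}n/L,
\]
and let $\mu$ be determined by the total intensity $n$. As $K$ runs from $2^{k-1}$ to $2^k$, $K\mu$ changes by a factor $1+o(1)$. So $\log_2(\mu/(2\alpha_L))$ comes within $O(2^{-k})+o(1)$ of every residue modulo one. For a large fixed $k$ we can therefore choose $K=K_n$ with $\Psi(\mu/(2\alpha_L))\le\Psi_*+\eps$.

Use \eqref{fam} for $\bar S$. For $V$, use \eqref{block} with $\phi=\psi$ on the blocks of intensity $\mu$, and \eqref{Vblock} on the other blocks. The upper junctions contribute at most $L+2^k$ to $V$. For large $n$ we get
\[
\bar S\le\Big\{\frac{cu^{\rho+1}}{2(\rho+1)^2}+C\eps\Big\}s(n),\qquad
\rho V\le\Big\{\frac{\rho\Psi_*}{2cu^{\rho+1}}+C\eps\Big\}s(n).
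\]
Both leading constants equal $C_\rho/2$. By \eqref{Q} and Lemma \ref{mean}, $\E Z\le(C_\rho+C\eps)s(n)$. By Lemma \ref{var}, $\Var Z=O(n)$. Apply Chebyshev's inequality and Lemma \ref{depo}, and let $\eps\to0$ sufficiently slowly. Together with part (i), this proves the claim. \hfill$\square$

\subsection*{Proof of Theorem \ref{fixed}}

We construct $F$ in stages. At stage $i$, suppose that the masses of the cells of depth $l_i$ have been fixed, starting from $l_1=0$. For large $n$ put $L=\lceil L_*\rceil>l_i$. Let $F'$ place the mass of each of these cells on its leftmost subcell of depth $L$, proportionally to $G$.

At each level $m\le L$, at most $2^{l_i}$ junctions have positive mass. All later junctions have $\delta_j=0$. So $\bar S$ and $V$ are $O_i(s(n))$, by $\bar\ell_j\le2\log n$ and \eqref{Vblock}. Also $Q=0$. By Lemmas \ref{depo}, \ref{var} and \ref{mean}, we can choose $n=n_{(i)}\ge i$ such that $\Pr_{F'}\{\log BF>\omega_ns(n)\}\le1/i$. Next choose $l_{i+1}>L$ so large that, under $F'$, each cell of depth $l_{i+1}$ has mass at most $1/i$, and the $2n$ observations fall in distinct cells of that depth with probability at least $1-1/i$. Fix the masses of these cells at their values under $F'$.

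The masses so chosen define an atomless law on binary sequences, and hence a continuous distribution $F$. When the observations fall in distinct cells of depth $l_{i+1}$, $BF$ depends only on the counts in those cells. These counts have the same law under $F$ and $F'$. Thus $\Pr_F\{\log BF>\omega_ns(n)\}\le2/i$ at $n=n_{(i)}$. \hfill$\square$

\subsection*{Proof of Theorem \ref{imb}(ii)}

Let $\Theta_\eta(u)=\sum_{i\in\mathbb Z}\phi_\eta(2^{u+i})$. This function has period one, and by \eqref{Deta} it is Lipschitz with constant $C\eta^2$. By \eqref{mellin} and \eqref{fourier}, its $p$th Fourier coefficient is
\[
\frac{(1+\eta)^{1+\ii\chi_p}+(1-\eta)^{1+\ii\chi_p}-2}{2(1+\ii\chi_p)\log2}\cdot\frac{\pi\chi_p}{\sinh\pi\chi_p}.
\]
This vanishes at $p=0$. At $p=1$ the first numerator has real part at most $\cos\{2\pi\log_2(1+|\eta|)\}-1$, which is at most $-\eta^2/C$ because $|\eta|\le\eta_0<1$. So $\Theta_\eta$ has mean zero and $\int_0^1|\Theta_\eta|\ge\eta^2/C$. It follows that $\min\Theta_\eta\le-2c_1\eta^2$ for some $c_1=c_1(\eta_0)>0$.

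In the family of examples take $L_0=L=\lceil L_*\rceil$ and $\mu=n/K$, so that no block receives $\nu$. For a large fixed $k=k(\eta_0)$, choose $K\in[2^{k-1},2^k]$ with $\Theta_\eta(\log_2(\mu/(2\alpha_L)))\le-c_1\eta^2$. Equation \eqref{block} with $\phi=\phi_\eta/\eta^2$ gives
\[
Q\le-(c_1-o(1))\frac{\eta^2n}{2\alpha_L}+O(L)\le-\frac{c_1}{3c}\Big(\frac\eta{\eta_n^*}\Big)^2s(n).
\]
By \eqref{fam} and \eqref{Vblock}, $\bar S+V=O(s(n))$. For $M$ large enough, Lemma \ref{mean} therefore gives $\E Z\le-2s(n)$. Since $\Var Z=O(n)$ by Lemma \ref{var}, the claim follows from Chebyshev's inequality and Lemma \ref{depo}. \hfill$\square$

\subsection*{Proof of Theorem \ref{opt}}

Here $\eta=0$, only \eqref{adm} is assumed, and constants may also depend on $\kappa$. Suppose that the limit inferior is positive for some $\kappa>\kappa_*$. By Lemma \ref{depo} and Chebyshev's inequality, every sequence of Poisson models with $n\to\infty$ and $\Var Z=O(n)$ then satisfies
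\begin{equation}\label{hyp}
\E Z\ge(\kappa-o(1))s(n).
\end{equation}
We apply this to the family of examples and derive an impossible growth condition on $A_L$.

\emph{Step 1: the mean contribution of a block.} Put
\[
R_l(\lambda)=\sum_{i\ge0}2^id_{l+1+i}(2^{-i}\lambda),\qquad r(t)=\sum_{m\ge1}2^{m-t}d_m(2^{t-m}).
\]
The sum $\sum_{i\in\mathbb Z}D(2^ix)/(2^ix)$ is bounded in $x$. So \eqref{dD} and the monotonicity of $\alpha_m$ give $|R_l(\lambda)|\le C\lambda/\alpha_{l+1}$. By Lemma \ref{one}, the junctions in a block of depth $l$ and intensity $\lambda$ contribute to $\E Z$ exactly
\begin{equation}\label{tel}
2R_l(\lambda)-R_l(2\lambda)=2R_l(\lambda)-2R_{l+1}(\lambda)-d_{l+1}(2\lambda).
\end{equation}
If $\mu=2^{t-L-1}\ge2$, the terms with $m>L$ in $\mu r(t)$ sum to $R_L(\mu)$. The others have total size at most $C\sum_{i\ge1}2^{-i}(i+\log\mu)$. Hence
\begin{equation}\label{Rr}
R_L(\mu)=\mu r(t)+O(\log\mu).
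\end{equation}

\emph{Step 2: a lower bound on $r(t)-r(t+1)$.} Fix a small $\eps>0$, and $k$ with $2^{1-k}\le\eps$. For large $L$ define $N_L$ and $t_L$ by
\[
\tfrac12\kappa\,s(N_L)=A_L\log L,\qquad t_L=L+1-k+\log_2N_L .
\]
Then $t_{L+1}>t_L+1$. For $t\in[t_L,t_{L+1})$ take the example with
\[
\mu=2^{t-L-1},\qquad K=\lceil N_L/\mu\rceil\le2^k,\qquad N=K\mu,\qquad \nu=2^{-k}\eps^2N/L .
\]
Let $L_0$ be the largest $m\le L$ with $\alpha_m\le\eps s(N)/(L\log N)$, or zero if there is none. The total intensity $n$ satisfies $N_L\le N\le n\le2N$. The estimates below are uniform in $t$ as $L\to\infty$.

By the Cauchy--Schwarz inequality, $L^2\le A_L\sum_m1/\alpha_m$. So $L\log N=o(s(N))$. Also $A_L=o(\mu)$, so $\Var Z=O(n)$ by \eqref{fam} and Lemma \ref{var}. We bound $\E Z$ in three parts.

By Lemma \ref{one} and \eqref{fam}, the upper junctions contribute at most $\bar S+O_\eps(L\log N)\le(\kappa/2+3\eps)s(N)$.

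If any block has intensity $\nu$, then $L_0<L$ and $\alpha_{L_0+1}>\eps s(N)/(L\log N)$. The right side of \eqref{tel} telescopes over the side blocks, and there are at most $2^k$ bottom blocks. So the blocks of intensity $\nu$ contribute at most $C2^k\nu/\alpha_{L_0+1}+O_\eps(L\log N)\le C\eps s(N)$.

By \eqref{tel} and \eqref{Rr}, the blocks of intensity $\mu$ contribute $2N\{r(t)-r(t+1)\}+O_\eps(\log N)$.

Comparing the total with \eqref{hyp} gives
\[
r(t)-r(t+1)\ge(\kappa/4-C\eps)\,s(N)/N>0 .
\]
For $t\le t_L+1$ we have $N\le N_L+\mu\le(1+\eps)N_L$. Moreover $\log N_L\sim2\log A_L$, so that
\[
\frac{s(N_L)}{N_L}=\frac{\log N_L}{s(N_L)}\sim\kappa a_L,\qquad a_L:=\frac{\log A_L}{A_L\log L}.
\]
With $I_L=\int_{t_L}^{t_L+1}r(t)\,dt$, we conclude that for large $L$,
\begin{equation}\label{Ilow}
I_L-I_{L+1}=\int_{t_L}^{t_{L+1}}\{r(t)-r(t+1)\}\,dt\ge(\kappa^2/4-C\eps)a_L .
\end{equation}

\emph{Step 3: an upper bound on $I_L$.} For $m>L$, \eqref{dD} gives $|d_m(\lambda)|\le(1+o(1))D(\lambda/(2\alpha_{L+1}))$. Substitute $\lambda=2^{t-m}$ in the $m$th term of $I_L$. The resulting ranges of integration do not overlap. Treating the terms with $m\le L$ as in \eqref{Rr} and using \eqref{mellin}, we obtain
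\[
|I_L|\le\frac{1+o(1)}{\log2}\int_0^\infty D\Big(\frac\lambda{2\alpha_{L+1}}\Big)\frac{d\lambda}{\lambda^2}+O_\eps\Big(\frac{\log N_L}{N_L}\Big)
=\frac{1+o(1)}{4\alpha_{L+1}\log2}+o(a_L).
\]
In particular $I_L\to0$. Now sum \eqref{Ilow}. Since $\kappa^2\log2>1/4$, a small enough $\eps$ yields a constant $\zeta>1/4$ such that
\begin{equation}\label{growth}
\frac1{\alpha_{L+1}}\ge\zeta\sum_{l\ge L}\frac{\log A_l}{A_l\log l}\qquad\text{for all large }L .
\end{equation}

\emph{Step 4: no sequence satisfies \eqref{growth}.} Let $\sigma=\liminf\log A_L/\log L\in[2,\infty]$. Put $y_L=\sum_{l\ge L}1/A_l$ and $z_L=A_Ly_L>1$. Take $0<\sigma'<\sigma$ and $\gamma=\zeta\sigma'$. By \eqref{growth}, for large $L$,
\[
z_{L+1}-z_L=\alpha_{L+1}y_{L+1}-1\le1/\gamma-1 .
\]
As $z_L$ stays positive, $\gamma\le1$. This holds for every $\sigma'<\sigma$, so $\sigma\le1/\zeta$ and in fact $\gamma<1$. Now $z_L\le(1/\gamma-1)L+O_\gamma(1)$ and $y_{L+1}=y_L(1-1/z_L)$, so $y_L=O_\gamma(L^{-\gamma/(1-\gamma)})$. Since $y_L\ge L/A_{2L}$ and $A_L$ is increasing, we get $\sigma\ge1/(1-\gamma)$. Letting $\sigma'\uparrow\sigma$ gives $\sigma(1-\zeta\sigma)\ge1$. But $\sigma(1-\zeta\sigma)\le1/(4\zeta)<1$, a contradiction. \hfill$\square$

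\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beraha, M., Guglielmi, A. and Quintana, F. A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. \emph{Bayesian Analysis} 16. arXiv:2005.10287.
\item Boeken, P. A. and Mooij, J. M. (2021). A Bayesian nonparametric conditional two-sample test with an application to local causal discovery. \emph{Uncertainty in Artificial Intelligence}. arXiv:2008.07382.
\item Chen, Y. and Hanson, T. E. (2014). Bayesian nonparametric $k$-sample tests for censored and uncensored data. \emph{Computational Statistics and Data Analysis} 71, 335--346.
\item Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. \emph{Annals of Statistics} 2, 615--629.
\item Filippi, S. and Holmes, C. C. (2017). A Bayesian nonparametric approach to testing for dependence between random variables. \emph{Bayesian Analysis} 12, 919--938.
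\item Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. \emph{Theoretical Computer Science} 144, 3--58.
\item Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\item Holmes, C. C., Caron, F., Griffin, J. E. and Stephens, D. A. (2015). Two-sample Bayesian nonparametric hypothesis testing. \emph{Bayesian Analysis} 10, 297--320. arXiv:0910.5060.
\item Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{Journal of the Royal Statistical Society B} 72, 143--170.
\item Kraft, C. H. (1964). A class of distribution function processes which have derivatives. \emph{Journal of Applied Probability} 1, 385--388.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
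\item Lavine, M. (1992). Some aspects of P\'olya tree distributions for statistical modelling. \emph{Annals of Statistics} 20, 1222--1235.
\item Ma, L. and Wong, W. H. (2011). Coupling optional P\'olya trees and the two sample problem. \emph{Journal of the American Statistical Association} 106, 1553--1565.
\item Merchant, N., Hart, J. D. and Choi, T. (2020). Use of cross-validation Bayes factors to test equality of two densities. arXiv:2003.06368.
\item Soriano, J. and Ma, L. (2014). Multi-resolution two-sample comparison through the divide-merge Markov tree. arXiv:1404.3753.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probability Theory and Related Fields} 118, 427--438.
\end{list}

\end{document}
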